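# Fractional Langevin Dynamics Without a Density: Hölder Stability in the Target and Extension to All Probability Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional Langevin Monte Carlo rests on a stochastic differential equation driven by an $\alpha$-stable Lévy motion. Its drift is a fractional derivative of the target density divided by that density, which suggests that the dynamics is very sensitive to the fine structure of the target. We show that it is not. For $1<\alpha<2$, in the scalar case and for rotationally invariant noise in every dimension, the finite-dimensional distributions are Hölder functions of the target, in a metric for weak convergence. The constants do not depend on the targets. The dynamics therefore extends uniquely to an ergodic Markov process for every probability measure. For finitely supported targets this process is an explicit Markov chain, which also describes the zero-temperature limit. No continuous extension exists for the classical Langevin diffusion, nor for stable noise with independent components in two or more dimensions.

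## 1. Introduction

Sampling methods based on diffusions attach to a target distribution $\pi$ on $\mathbb R^D$ a stochastic differential equation (SDE) that leaves $\pi$ invariant. The classical choice is the Langevin diffusion
$$dX_t=\nabla\log\pi(X_t)\,dt+\sqrt2\,dB_t. \tag{1}$$
Şimşekli (2017) replaced the Brownian motion with an $\alpha$-stable Lévy motion and obtained the fractional Langevin dynamics
$$dX_t=b(X_{t-})\,dt+dL^\alpha_t,\qquad b=\frac{\mathcal D^{\alpha-2}\nabla\pi}{\pi}, \tag{2}$$
where $\mathcal D^\gamma$ is the Fourier multiplier $|\omega|^\gamma$. His analysis concerns $D=1$, and for $D>1$ he applies the construction coordinate by coordinate. The rotationally invariant version was analyzed by Huang et al. (2021).

Both equations need a positive and fairly smooth density. Many distributions of interest have none: empirical measures, measures on manifolds, or limits of Gibbs measures at zero temperature. This leads to our question. *Does the dynamics need the density, or does only the formula for its drift need it?*

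For (1), the dynamics needs it. An arbitrarily small rearrangement of mass can create barriers that freeze the diffusion. At first sight (2) is no better. For a rough density, the numerator of $b$ is only a distribution, and it is multiplied by the rough function $1/\pi$. For a discrete target, the drift is infinite almost everywhere.

Earlier studies accordingly assume a density. Şimşekli (2017) and Nguyen et al. (2019) impose Lipschitz or dissipativity conditions on the drift. Huang et al. (2021) prove well-posedness and exponential ergodicity for a class of radial densities. The closest work on non-smooth targets is by Oechsler (2023), continued by Behme & Lütke Schwienhorst (2025). It treats piecewise regular densities on a half-line with compound Poisson noise, and Oechsler points out that no suitable drift exists for discrete targets. In homogenization theory, symmetric stable-like forms are known to average periodic or stationary coefficients without a corrector (Kassmann et al., 2019; Chen et al., 2021). Those results suggest that jumps ignore fine structure, but they involve neither the drift in (2) nor singular limiting measures.

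In this study, we prove a stability estimate for (2) that is uniform over all targets. It requires no density bounds, moments or functional inequalities. We use it to construct the dynamics for every probability measure, characterize the resulting process by an equation, and compute it for finitely supported targets. To our knowledge, neither the estimate nor the extension was previously known, even for $D=1$.

## 2. Technical Background

**Stable Lévy motions:** Unless stated otherwise, $\alpha\in(1,2)$ and $\mathbb E\exp(i\omega\cdot L^\alpha_t)=\exp(-t|\omega|^\alpha)$. The generator of $L^\alpha$ is $-\mathcal D^\alpha$, and its Lévy density is $\nu(z)=c_{D,\alpha}|z|^{-D-\alpha}$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu(z)dz)$. We put $\kappa=c_{1,\alpha}/\alpha$, so that $\int_r^\infty\nu=\kappa r^{-\alpha}$ when $D=1$.

**The drift in kernel form:** Define $V(z)=z\nu(z)/\alpha$. Away from the origin, $\operatorname{div}V=-\nu$. Integration by parts gives
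$$-\mathcal D^\alpha f(x)=\mathrm{p.v.}\!\int V(z)\cdot\nabla f(x+z)\,dz,\qquad f\in C_b^2. \tag{3}$$
By (3) and rotational symmetry, the operator $u\mapsto\mathrm{p.v.}\int V(z)u(\cdot+z)dz$ has symbol $i\omega|\omega|^{\alpha-2}$. We may thus define the drift in (2) by
$$b=J_\pi/\pi,\qquad J_\pi(y)=\mathrm{p.v.}\!\int V(x-y)\,\pi(dx). \tag{4}$$
A scalar formula of this kind appears in Oechsler (2023). The flux $J_\pi$ satisfies $\operatorname{div}J_\pi=-\mathcal D^\alpha\pi$.

**Energy and weak formulation:** For a bounded Borel function $h$, set
$$\delta_xh(z)=h(x+z)-h(x),\qquad \mathcal E_\pi(h)=\tfrac12\int\|\delta_xh\|_\nu^2\,\pi(dx).$$
For targets with a density, this form was studied by Wang & Wang (2015). Also set $\mathcal B(F,v)=\int (V\cdot\nabla F)\,v\,dz$. Splitting at $|z|=1$ and using $1<\alpha<2$, we get
$$\int|V||v|\,dz\le C(\|v\|_\nu+\|v\|_\infty). \tag{5}$$
We call two bounded Borel functions $(h,a)$ a *$\pi$-pair* if $\mathcal E_\pi(h)<\infty$ and
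$$\int af\,d\pi+\int\mathcal B\big(f(x+\cdot),\delta_xh\big)\,\pi(dx)=0\qquad\text{for all }f\in C_b^\infty. \tag{6}$$
For a smooth target, (6) says that the Fokker–Planck operator of (2) maps $h\pi$ to $a\pi$ (Lemma 1). However, (6) makes sense for every probability measure.

**Distances:** For a coupling $(\xi,\xi')$ of $\pi$ and $\pi'$, let
$$w(\xi,\xi')=\big(\mathbb E[\,|\xi-\xi'|^2\wedge1]\big)^{1/2}.$$
Its infimum over couplings, $d(\pi,\pi')$, metrizes weak convergence and is at most the 2-Wasserstein distance. A *test function* is a 1-Lipschitz function bounded by 1. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

## 3. Fractional Langevin Dynamics for Arbitrary Targets

We first compare the dynamics of two smooth targets, and then remove the smoothness. The proofs are in the supplementary document.

### 3.1. Stability with respect to the target

We begin with a purely qualitative assumption.

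**H1.** *The target has a strictly positive density of class $C^2$.*

Under H1, the solution of (2) with $X_0\sim\pi$ does not explode and is stationary (Lemma 2). We denote it by $X^\pi$. Let $P_t^\pi$ be the *adjoint* of its transition semigroup in $L^2(\pi)$. Thus an initial law $g\pi$ evolves into $(P^\pi_tg)\pi$.

**Theorem 1.** *There are $\theta>0$ and $C<\infty$, depending only on $D$ and $\alpha$, with the following property. Let $\pi,\pi'$ satisfy H1. For every coupling $(\xi,\xi')$, test function $\varphi$ and $t\ge0$,*
$$\big\|P^\pi_t\varphi(\xi)-P^{\pi'}_t\varphi(\xi')\big\|_2\le C\sqrt{1+t}\;w(\xi,\xi')^\theta. \tag{7}$$
*For all $0\le t_1\le\dots\le t_n$ and test functions $\varphi_1,\dots,\varphi_n$,*
$$\Big|\mathbb E\prod_{i=1}^n\varphi_i(X^\pi_{t_i})-\mathbb E\prod_{i=1}^n\varphi_i(X^{\pi'}_{t_i})\Big|\le Cn^2\sqrt{1+t_n}\;d(\pi,\pi')^\theta. \tag{8}$$

The two drifts need not be close, and the proof never compares them. It uses the fact that (6) is an average over $\pi$ of translates of one form $\mathcal B$, which does not involve the target.

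Formally, $\mathcal B(v,v)=\frac12\|v\|_\nu^2\ge0$. To compare two targets we must mollify the first argument, which creates a commutator as in DiPerna & Lions (1989). We show that a suitable average over mollification scales is still nonnegative. The idea of averaging commutators over scales is borrowed from Bresch & Jabin (2018). Comparing functions through a coupling, as in (7), follows García Trillos & Slepčev (2016).

### 3.2. Targets without a density

For $\tau>0$, write $S^\pi_\tau=\int_0^\infty e^{-t}P^\pi_{\tau t}\,dt$ for the resolvent.

**Theorem 2.** *To every probability measure $\pi$ on $\mathbb R^D$ one can attach a stationary Markov process $X^\pi$, with marginal $\pi$ and continuous in probability, such that the following hold.*

1. *Under H1, $X^\pi$ is the solution of (2). The bounds (7) and (8) hold for all pairs of probability measures. These two properties determine the law of $X^\pi$.*
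2. *For every bounded Borel $g$ and $\tau>0$, there is an $h$ such that $(h,(h-g)/\tau)$ is a $\pi$-pair. Every such $h$ equals $S^\pi_\tau g$ $\pi$-almost everywhere.*
3. *$X^\pi$ is ergodic.*

Thus every way of smoothing a singular target leads to the same dynamics, and part 2 identifies it without any smoothing. By part 3, time averages converge to expectations under $\pi$, even when its support is disconnected or fractal.

### 3.3. Finitely supported targets

Let $\pi=\sum_{i=1}^Np_i\delta_{x_i}$, with distinct $x_i$ and $p_i>0$. Away from the atoms, the flux (4) is the attractive field
$$J(y)=\frac{c_{D,\alpha}}\alpha\sum_ip_i\frac{x_i-y}{|x_i-y|^{D+\alpha}}.$$
Let the *basin* $A_j$ consist of $x_j$ and the points that the flow $\dot y=J(y)$ carries to $x_j$.

**Theorem 3.** *The basins are open and disjoint, and they cover Lebesgue-almost all of $\mathbb R^D$. The process $X^\pi$ is the stationary Markov chain with rates*
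$$q_{ij}=\int_{A_j}\nu(y-x_i)\,dy,\qquad i\ne j. \tag{9}$$

In words, the particle makes a stable jump and then falls instantly onto an atom. The basins are a Riesz analogue of the cells of gravitational allocation (Nazarov et al., 2007; Chatterjee et al., 2010).

### 3.4. The role of the noise

Our last result shows that the choice of noise matters, and that the Hölder bound cannot be improved to a Lipschitz one.

**Theorem 4.**

1. *For every $\pi$, there are Gaussian mixtures $\pi_n\to\pi$ whose stationary Langevin diffusions (1) satisfy $X^n_t-X^n_0\to0$ in probability for every $t$.*
2. *For $D=1$, any exponent for which (8) holds satisfies $\theta\le2-\alpha$.*
3. *Let $D\ge2$. Consider stable noise with independent components and the drift $b_k=\mathcal D^{\alpha-2}_{x_k}\partial_k\pi/\pi$ of Şimşekli (2017). There are two sequences of Gaussian mixtures with the same weak limit, and a $t>0$, for which the stationary laws of $(X_0,X_t)$ have no common limit.*

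Taking $\pi$ Gaussian in part 1 shows that the Langevin diffusion is discontinuous even at the most regular targets. Part 3 shows that, of the two multidimensional versions of (2), only the rotationally invariant one extends continuously.

## 4. Examples

**Multi-well potentials at low temperature:** Let $U\in C^2$, with $e^{-U}$ integrable and $\liminf_{|x|\to\infty}U>\min U$. Suppose its global minimizers $x_1,\dots,x_N$ are nondegenerate. By Laplace's method, $\pi_\beta\propto e^{-\beta U}$ converges weakly to $\sum_ip_i\delta_{x_i}$, where $p_i\propto(\det\nabla^2U(x_i))^{-1/2}$. Theorems 2 and 3 then give the following.

**Corollary 1.** *As $\beta\to\infty$, and with no rescaling of time, the finite-dimensional distributions of $X^{\pi_\beta}$ converge to those of the chain (9).*

The limit depends on $U$ only through the points $x_i$ and the weights $p_i$. For two wells on the line at distance $\ell$, locating the zero of $J$ gives
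$$q_{12}=\kappa\,\ell^{-\alpha}\big(1+(p_2/p_1)^{1/\alpha}\big)^\alpha .$$

For comparison, the practical algorithm of Şimşekli (2017) replaces $b$ by a multiple of $-\nabla U$. In one dimension, the small-noise limit of that equation is a chain of the form (9) built on the basins of $-U'$ (Imkeller & Pavlyukevich, 2008). That chain need not have the Gibbs weights. The exact drift restores them by moving the boundaries of the basins.

**Empirical measures:** Let $\hat\pi_N$ be the empirical measure of $N$ independent samples from any $\pi$. Then $d(\hat\pi_N,\pi)\to0$ almost surely.

**Corollary 2.** *For almost every sample, the chain (9) on the data points converges to $X^\pi$ in finite-dimensional distributions, with the error bound (8).*

The dynamics of a smooth target can thus be recovered from data with no bandwidth and no estimate of the density or the score.

## 5. Conclusion and Future Directions

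We showed that the fractional Langevin dynamics is a Hölder continuous function of its target, defined on all probability measures. Our results concern finite-dimensional distributions in continuous time, and they make no claim about computational cost. Three questions remain open: (i) the optimal $\theta$, since ours is small and not optimized; (ii) the dependence of the constants on $D$; (iii) an explicit description of $X^\pi$ when $\pi$ is carried by a manifold.

---

# Supplementary Document

## S1. The Dynamics of a Smooth Target

In this section we assume H1. Splitting $V$ with a smooth cutoff near the origin shows that $J_\pi$, and hence $b$, is $C^1$. So (2) has a unique solution up to an explosion time $\zeta$. Put $\mathcal Lf=b\cdot\nabla f-\mathcal D^\alpha f$. Since $\operatorname{div}J_\pi=-\mathcal D^\alpha\pi$, we have $\int\mathcal Lf\,d\pi=0$ for $f\in C_c^\infty$.

**Lemma 1.** *Let $h,a$ be bounded, with $\int h\mathcal Lf\,d\pi=\int af\,d\pi$ for all $f\in C_c^\infty$. Then $(h,a)$ is a $\pi$-pair and $\mathcal E_\pi(h)\le-\int ah\,d\pi$.*

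*Proof.* The function $\rho=h\pi\in L^1\cap L^\infty_{\rm loc}$ satisfies $\mathcal D^\alpha\rho=-\operatorname{div}(b\rho)-a\pi$. The operator $\mathcal D^\alpha$ is an elliptic pseudodifferential operator of order $\alpha$, plus a compactly supported multiplier that maps $L^1$ into $C^\infty$. If $\rho\in H^r_{\rm loc}$ with $0\le r\le1$, then $b\rho\in H^r_{\rm loc}$, and elliptic regularity gives $\rho\in H^{r+\alpha-1}_{\rm loc}$. Iterating, we obtain $h\in H^1_{\rm loc}$.

By (3) and (4), for $f\in C_c^\infty$,
$$-\int af\,d\pi=\lim_{r\to0}\iint_{|y-x|>r}V(y-x)\cdot\nabla f(y)\,\big(h(y)-h(x)\big)\,dy\,\pi(dx). \tag{S1}$$
On any ball, $\|h(\cdot+z)-h\|_{L^2}=O(|z|)$. Also $|z||V(z)|$ is integrable near $0$, and $V$ is bounded away from $0$. So the integral converges absolutely, and is $O(\|\nabla f\|_{L^2})$ for $f$ supported in a fixed ball. Hence (S1) extends to compactly supported $f\in H^1$.

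Take $f=\chi^2h$, where $\chi=\chi_0(\cdot/R)$ and $\chi_0$ is a smooth cutoff equal to 1 near $0$. For fixed $x$, write $u(y)=h(y)-h(x)$. Then
$$u\nabla(\chi^2h)=\tfrac12\nabla(\chi^2u^2)+\big(h(y)+h(x)\big)\chi u\nabla\chi .$$
Integrate the first term by parts. After integration in $x$, the boundary term at $|y-x|=r$ is $O(r^{2-\alpha})$. This term therefore contributes
$$E_R=\tfrac12\iint\nu(y-x)\chi(y)^2\big(h(y)-h(x)\big)^2dy\,\pi(dx)<\infty.$$
By (5), the second term contributes $O(R^{-1}(1+E_R^{1/2}))$. Thus $E_R$ is bounded and tends to $-\int ah\,d\pi$ as $R\to\infty$. Fatou's lemma gives the energy bound. Finally, (5) and dominated convergence extend (S1) to $f\in C_b^\infty$, which is (6). ∎

**Lemma 2.** *The solution of (2) with $X_0\sim\pi$ does not explode and is stationary.*

*Proof.* Fix $t$ and a closed ball $O$. Modify $b$ outside a neighborhood of $O$ so that it has compact support. For each path of the noise, $x\mapsto X^x_t$ is a diffeomorphism with Jacobian $\exp\int_0^t\operatorname{div}b(X_s^x)ds$. The reversed path solves $dY=-b(Y)ds+d\hat L$, where $\hat L$ is a copy of $L^\alpha$. So, for $f\ge0$,
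$$\int\mathbb E\big[f(X_t^x);X^x_{[0,t]}\subset O\big]\pi(x)dx=\int f(y)\,\mathbb E\Big[\pi(Y^y_t)e^{-\int_0^t\operatorname{div}b(Y^y_s)ds};Y^y_{[0,t]}\subset O\Big]dy .$$
On $O$ we have $b\cdot\nabla\pi+\pi\operatorname{div}b+\mathcal D^\alpha\pi=0$. By Itô's formula, $\pi(Y_s)\exp(-\int_0^s\operatorname{div}b(Y_u)du)$, stopped on leaving $O$, is a nonnegative local martingale. The last expectation is therefore at most $\pi(y)$. Letting $O$ increase gives
$$\mathbb P(X_t\in\cdot\,,\,t<\zeta)\le\pi. \tag{S2}$$

Hence $\int_0^\infty e^{-t}\,\mathbb P(X_t\in\cdot\,,t<\zeta)dt=h\pi$ for some $0\le h\le1$. Dynkin's formula gives $\int h(f-\mathcal Lf)d\pi=\int f\,d\pi$ for $f\in C_c^\infty$. Lemma 1 thus applies to $(h-1,h-1)$ and yields $\int(h-1)^2d\pi\le0$. So (S2) is an equality for almost every $t$, and by right-continuity for every $t$. ∎

The transition semigroup is now strongly continuous on $L^2(\pi)$, and its generator extends $\mathcal L|_{C_c^\infty}$. Its adjoint $P_t^\pi$ contracts both $L^2(\pi)$ and $L^\infty$. For $|g|\le1$, the curve $h_t=P_t^\pi S_\tau^\pi g$ is $C^1$ in $L^2(\pi)$, with $\dot h_t=P_t^\pi(S_\tau^\pi g-g)/\tau$. Lemma 1 shows that
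$$(h_t,\dot h_t)\text{ is a }\pi\text{-pair},\qquad|h_t|\le1,\qquad|\dot h_t|\le2/\tau,\qquad\mathcal E_\pi(h_t)\le2/\tau. \tag{S3}$$

## S2. Proof of Theorem 1

We first establish a positivity property of $\mathcal B$, and then use it to compare two targets. In this section, constants depend only on $D$ and $\alpha$.

Fix a smooth even probability density $K$ supported in the unit ball, and put $K_j=2^{jD}K(2^j\cdot)$. By Cauchy–Schwarz,
$$|K_j*v(0)|\le C2^{-j\alpha/2}\|v\|_\nu. \tag{S4}$$
For bounded $v\in L^2(\nu)$, define $Q_j(v)=\mathcal B(K_j*v,v)$.

**Lemma 3.** *There is an $s\in(0,\frac12]$ such that, for all bounded $v\in L^2(\nu)$ and all integers $j,m$,*
$$|Q_j(v)|\le C\|v\|_\nu^2,\qquad\sum_{j\ge m}2^{-sj}Q_j(v)\ge0 .$$

*Proof.* Since $\nabla K$ is odd, $Q_0(v)=\langle Tv,v\rangle_\nu$ for the symmetric operator
$$Tv(y)=\int\frac{(V(y)-V(z))\cdot\nabla K(y-z)}{2\nu(y)}\,v(z)\,dz .$$
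Let $\Pi_k$ be the orthogonal projection of $L^2(\nu)$ onto the functions that are constant on dyadic cubes of side $2^{-k}$. Such functions vanish on the cubes touching the origin, because those cubes have infinite $\nu$-mass. Strongly, $\Pi_k\to I$ as $k\to\infty$ and $\Pi_k\to0$ as $k\to-\infty$. So the projections $\Delta_k=\Pi_k-\Pi_{k-1}$ decompose $L^2(\nu)$ orthogonally. We show that $T$ is close to $\frac12\Pi_0$ away from scale 1. Put $\lambda=(2-\alpha)/4$.

*Step 1: fine scales.* For $|y|\ge2$, the kernel of $T$ and its $y$-gradient are bounded, because $|\nabla V|+|\nabla\nu|\le C\nu(y)$ on $B(y,1)$. For $|y|\le2$, they are at most $C|V(z)|$, because $V(y)/\nu(y)=y/\alpha$ and $1/\nu$ are $C^1$. Both of these functions vanish at $0$. Cauchy–Schwarz and $\int_{|z|<3}|z|^2\nu<\infty$ now show that $Tv\in C^1$, that $Tv(0)=0$, and that
$$|Tv(y)|^2+|\nabla Tv(y)|^2\le C(1+|y|)^{D+\alpha}\,\|v1_{B(y,1)}\|_\nu^2 .$$

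For $k\ge0$, let $y_k$ be the vertex nearest to the origin of the dyadic cube of side $2^{-k}$ that contains $y$. Then $|y-y_k|\le\min(|y|,\sqrt D\,2^{-k})$. Put $r=1+\sqrt D$ and
$$\omega_k(y)=\min(|y|,2^{-k})^2(1+|y|)^{D+\alpha}\nu(y).$$
The preceding bounds give
$$|Tv(y)|^2\nu(y)\le C\omega_0(y)\|v1_{B(y,r)}\|_\nu^2,\qquad|Tv(y)-Tv(y_k)|^2\nu(y)\le C\omega_k(y)\|v1_{B(y,r)}\|_\nu^2 .$$
The integral of $\omega_k$ over any ball of radius $r$ is at most $C2^{-(2-\alpha)k}$. Integrating in $y$, we find that $T$ is bounded, hence self-adjoint. Since $y\mapsto Tv(y_k)$ lies in the range of $\Pi_k$, we also find
$$\|T(I-\Pi_k)\|=\|(I-\Pi_k)T\|\le C2^{-2\lambda k},\qquad k\ge0. \tag{S5}$$

*Step 2: coarse scales.* Let $G$ be a dyadic cube of side $R\ge4$ that does not touch the origin. The function $(T-\frac12)1_G$ is bounded by $C$ and supported in the 1-neighborhood of $G$. On that neighborhood, $\nu$ varies by a bounded factor. If $B(y,1)\subset G$, then $\operatorname{div}V=-\nu$ gives
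$$T1_G(y)=\frac{K*\nu(y)}{2\nu(y)}=\frac12+O(1/R).$$
The points within distance 1 of $\partial G$ have volume $O(R^{D-1})$. Therefore $\|(T-\frac12)1_G\|^2_\nu\le CR^{-1}\|1_G\|^2_\nu$. The neighborhoods of the cubes have bounded overlap, and $2\lambda<\frac12$. Hence
$$\|(T-\tfrac12)\Pi_{-k}\|\le C2^{-2\lambda k},\qquad k\ge0, \tag{S6}$$
where the cases $k=0,1$ follow from the boundedness of $T$.

*Step 3: summation.* Put $E=T-\frac12\Pi_0$. By (S5) and (S6), $\|E\Delta_k\|\le C2^{-2\lambda|k|}$ for all $k$. Since $E$ is self-adjoint, $\|\Delta_lE\Delta_k\|\le C2^{-\lambda(|k|+|l|)}$. Cauchy–Schwarz then gives
$$|\langle Ev,v\rangle_\nu|\le C\sum_k2^{-\lambda|k|}\|\Delta_kv\|_\nu^2 .$$
The map $v\mapsto\tilde v=2^{j\alpha/2}v(2^{-j}\cdot)$ is unitary on $L^2(\nu)$. It satisfies $Q_j(v)=Q_0(\tilde v)$ and $\|\Delta_kv\|_\nu=\|\Delta_{k-j}\tilde v\|_\nu$. This proves the first claim, and it also gives
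$$Q_j(v)\ge\frac12\sum_{k\le j}\|\Delta_kv\|^2_\nu-C\sum_k2^{-\lambda|j-k|}\|\Delta_kv\|_\nu^2 .$$
Let $s\le\lambda/2$. Multiply by $2^{-sj}$ and sum over $j\ge m$. For $l=\max(k,m)$ and $j\geq m$, we have $|j-k|\ge|j-l|$. The coefficient of $\|\Delta_kv\|_\nu^2$ is thus at least
$$2^{-sl}\Big(\frac1{2(1-2^{-s})}-C\sum_{i\in\mathbb Z}2^{-\lambda|i|/2}\Big).$$
This is positive when $s$ is small enough. ∎

**Lemma 4.** *Let $(\xi,\xi')$ couple arbitrary probability measures $\pi,\pi'$, and put $w=w(\xi,\xi')$. Let $(h,a)$ be a $\pi$-pair and $(h',a')$ a $\pi'$-pair. Suppose $|h|,|h'|\le1$, and suppose $|a|$, $|a'|$, $\mathcal E_\pi(h)$ and $\mathcal E_{\pi'}(h')$ are at most $M$, where $M\ge1$. Then*
$$\Gamma:=\mathbb E\big[(a(\xi)-a'(\xi'))(h(\xi)-h'(\xi'))\big]\le CM^{3/2}w^{s/5}.$$

*Proof.* Put $v=\delta_\xi h-\delta_{\xi'}h'$, so that $\mathbb E\|v\|_\nu^2\le8M$. For $j\ge0$, use $f=K_j*(h-h')$ in (6) for both pairs. Consider the random function
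$$F(z)=K_j*h(\xi+z)-K_j*h'(\xi'+z)=h(\xi)-h'(\xi')+K_j*v(z).$$
Both $f(\xi+\cdot)$ and $f(\xi'+\cdot)$ are within $C4^j(|\xi-\xi'|\wedge1)$ of $F$ in the $C^1$ norm. By (5) and Cauchy–Schwarz, replacing them with $F$ changes each identity by at most $CM4^jw$. Subtracting the two identities gives
$$\mathbb E\big[(a(\xi)-a'(\xi'))F(0)\big]+\mathbb EQ_j(v)\le CM4^jw .$$
By (S4),
$$\Gamma+\mathbb EQ_j(v)\le CM^{3/2}\big(2^{-j\alpha/2}+4^jw\big).$$

We may assume $\Gamma>0$. For $m\ge0$, multiply by $2^{-s(j-m)}$ and sum over $m\le j\le2m$. Lemma 3 gives
$$\sum_{j=m}^{2m}2^{-s(j-m)}Q_j(v)\ge-\sum_{j>2m}2^{-s(j-m)}Q_j(v)\ge-C2^{-sm}\|v\|_\nu^2 .$$
Hence $\Gamma\le CM^{3/2}(2^{-sm}+16^mw)$. Choose $m$ with $32^{-m-1}<w\le32^{-m}$, or let $m\to\infty$ if $w=0$. ∎

### S2.1. Proof of Theorem 1

Fix a coupling. We may assume $w>0$. Set $\tau=w^{s/10}\le1$ and $\theta=s/40$, so that $\tau^{1/4}=w^\theta$.

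*Short times.* Let $e$ be an independent exponential time with mean $\tau$. For a smooth test function $\varphi$, (S3), (6) and (5) give
$$\mathbb E|\varphi(X^\pi_e)-\varphi(X^\pi_0)|^2=2\int\varphi\,(\varphi-S^\pi_\tau\varphi)\,d\pi\le C\tau(1+\tau^{-1/2}).$$
By approximation, this holds for every test function. Since $S^\pi_\tau\varphi(X^\pi_e)=\mathbb E[\varphi(X^\pi_0)\mid X^\pi_e]$, we obtain
$$\|S^\pi_\tau\varphi-\varphi\|_{L^2(\pi)}\le\|\varphi(X^\pi_e)-\varphi(X^\pi_0)\|_2\le C\tau^{1/4}. \tag{S7}$$
This bound is valid for every $\tau\le1$.

*One step.* Let $|g|,|g'|\le1$, and put
$$u(t)=\|P_t^\pi S^\pi_\tau g(\xi)-P_t^{\pi'}S^{\pi'}_\tau g'(\xi')\|_2 .$$
By (S3), Lemma 4 applies with $M=2/\tau$, and its bound is $\eta=Cw^{2\theta}$. It gives $(u^2)'\le2\eta$. At $t=0$ we have $h_0=g+\tau\dot h_0$, and likewise for $\pi'$. So it also gives $u(0)^2\le u(0)\|g(\xi)-g'(\xi')\|_2+\tau\eta$. Therefore
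$$u(t)\le\|g(\xi)-g'(\xi')\|_2+C\sqrt{1+t}\,w^\theta. \tag{S8}$$
Take $g=g'=\varphi$. Since $\|\varphi(\xi)-\varphi(\xi')\|_2\le2w$, (S7) and (S8) prove (7).

*Several times.* Define $g_1=\varphi_1$ and $g_{i+1}=\varphi_{i+1}P^\pi_{t_{i+1}-t_i}S^\pi_\tau g_i$. Define $g_i'$ in the same way from $\pi'$. Iterating (S8) gives
$$\Big|\int g_n\,d\pi-\int g_n'\,d\pi'\Big|\le Cn\sqrt{1+t_n}\,w^\theta .$$
By the Markov property,
$$\int g_n\,d\pi=\mathbb E\prod_i\varphi_i\big(X^\pi_{t_i+e_1+\dots+e_{i-1}}\big),$$
where the $e_i$ are independent copies of $e$. By stationarity and (S7), removing the delays from the $i$-th factor costs at most $Ci\tau^{1/4}$. The same holds for $\pi'$. Summing over $i$ and taking the infimum over couplings proves (8). ∎

## S3. Proof of Theorem 2

*Part 1.* Let $\xi\sim\pi$, let $Z$ be an independent standard Gaussian vector, and let $\pi_n$ be the law of $\xi_n=\xi+Z/n$. Each $\pi_n$ satisfies H1. For uniformly bounded $g_n$, write $g_n\rightsquigarrow g$ if $g_n(\xi_n)\to g(\xi)$ in $L^2$. Every bounded $g$ is such a limit, by approximation with Lipschitz functions.

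For bounded Lipschitz $\varphi$, (7) shows that $P_t^{\pi_n}\varphi(\xi_n)$ is Cauchy in $L^2$. It also shows that the limit is unchanged when $Z$ is replaced by an independent copy. The limit therefore has zero conditional variance given $\xi$, and we write it as $P^\pi_t\varphi(\xi)$.

The operator $P_t^\pi$ is linear and positive, fixes constants, preserves integrals, and contracts the $L^2(\pi)$ norm. It extends to $L^2(\pi)$. By density and contraction,
$$g_n\rightsquigarrow g\quad\Longrightarrow\quad P_t^{\pi_n}g_n\rightsquigarrow P_t^\pi g. \tag{S9}$$
This gives the semigroup property. For a test function $\varphi$ and $\tau\le1$, (S3) and (S7) give
$$\|P_t^{\pi_n}\varphi-\varphi\|_{L^2(\pi_n)}\le C\tau^{1/4}+2t/\tau .$$
So $P^\pi$ is strongly continuous.

By Kolmogorov's theorem, the adjoint of $P^\pi$ is the transition semigroup of a stationary Markov process $X^\pi$, which is continuous in probability. Iterating (S9) shows that the finite-dimensional distributions of $X^{\pi_n}$ converge to those of $X^\pi$. Adding the same $Z/n$ to both members of a coupling, we can pass to the limit in (7) and (8). Under H1, Theorem 1 shows that the limit is the solution of (2). Uniqueness follows from (8), since the targets satisfying H1 are dense.

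*Part 2.* Take $g_n\rightsquigarrow g$ and put $h_n=S_\tau^{\pi_n}g_n$. By (S9) and dominated convergence, $h_n\rightsquigarrow S^\pi_\tau g$. Along a subsequence, $h_n$ converges weak-$*$ in $L^\infty(dx)$ to some $H$. Translations are continuous in $L^1$, so $h_n(\xi_n+\cdot)\to H(\xi+\cdot)$ weak-$*$ for every outcome.

The functions $v_n=\delta_{\xi_n}h_n$ are uniformly bounded. By (S3), they are also bounded in $L^2(\mathbb P\otimes\nu)$. They therefore converge weakly in that space to $v=H(\xi+\cdot)-S^\pi_\tau g(\xi)$.

Define $h=\limsup_{j\to\infty}K_j*H$. Then $h=H$ Lebesgue-almost everywhere. By (S4) applied to $v$, we also have $h=S^\pi_\tau g$ $\pi$-almost everywhere. Thus $v=\delta_\xi h$. Lemma 1 and weak lower semicontinuity give
$$\mathcal E_\pi(h)\le\tau^{-1}\int(g-h)h\,d\pi. \tag{S10}$$

We now pass to the limit in (6). By (5), replacing $f(\xi_n+\cdot)$ with $f(\xi+\cdot)$ costs $o(1)$. The contribution of $|z|\le R$ converges because $v_n\to v$ weakly. The contribution of $|z|>R$ is $O(R^{1-\alpha})$, uniformly in $n$. Hence $(h,(h-g)/\tau)$ is a $\pi$-pair.

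If $u$ is the difference of two solutions, then $(u,u/\tau)$ is a $\pi$-pair. Apply Lemma 4 to a multiple of it, with $\xi'=\xi$ and $h'=a'=0$. This gives $\int u^2d\pi\le0$.

*Part 3.* Suppose $g$ is bounded and $P_t^\pi g=g$ for all $t$. The function $h$ constructed above equals $g$ $\pi$-almost everywhere, so $\mathcal E_\pi(h)=0$ by (S10). For $\pi$-almost every $x$, it follows that $h$ equals the constant $h(x)$ Lebesgue-almost everywhere. Hence $g$ is $\pi$-almost everywhere constant, which is ergodicity. ∎

## S4. Proof of Theorem 3

*The basins.* Away from the atoms, $J=\nabla\Phi$, where $\Phi$ is a positive multiple of $\sum_ip_i|y-x_i|^{2-D-\alpha}$. Moreover,
$$\operatorname{div}J=\sum_ip_i\nu(y-x_i)>0.$$
Choose small disjoint closed balls $O_j$ centered at $x_j$, on which $J\cdot(y-x_j)\le-|y-x_j|$ for $y\neq x_j$. Then $A_j$ is the set of points whose trajectory meets the interior of $O_j$. So the basins are open and disjoint.

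To see that they cover almost everything, we use Liouville's formula, as in gravitational allocation. Let $W$ be the complement of the basins. Since $J$ is bounded outside the balls, trajectories from $W$ exist for all time, and they stay in $W$. For $c>0$, the compact set $W\cap\{\Phi\ge c\}$ is mapped injectively into itself by the time-one flow. The Jacobian of this map exceeds 1, so the set is null. Hence $W$ is null.

*Approximate indicators.* For $y\in A_j$, let $T_j(y)$ be the entrance time into $O_j$. It is continuous, and by transversality it is smooth outside $O_j$. Let $\psi$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put $f_{j,k}=\psi(T_j/k)$ on $A_j$, and $f_{j,k}=0$ elsewhere.

The support of $f_{j,k}$ lies in the union of $O_j$ and the backward trajectories of duration $2k$ from $\partial O_j$. This is a compact subset of $A_j$. Thus $f_{j,k}\in C_c^\infty$. Also $J\cdot\nabla f_{j,k}\ge0$, and $f_{j,k}\uparrow1_{A_j}$ as $k\to\infty$. Since $W$ is null, integration by parts and dominated convergence give
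$$\sum_j\int|J\cdot\nabla f_{j,k}|\,dy=\int\Big(1-\sum_jf_{j,k}\Big)\operatorname{div}J\,dy\longrightarrow0. \tag{S11}$$
There is no boundary term at infinity, because $J=O(|y|^{1-D-\alpha})$. Dominated convergence also gives $-\mathcal D^\alpha f_{j,k}(x_i)\to q_{ij}$, where $q_{ii}=-\sum_{j\ne i}q_{ij}$.

*Identification.* Let $\pi_n$ be the Gaussian smoothings from Section S3. Away from the atoms, $\pi_n\to0$ locally in $C^1$. Splitting $V$ with a cutoff then shows that $J_{\pi_n}\to J$ locally uniformly there. For $X=X^{\pi_n}$, $f=f_{j,k}$ and a test function $\varphi$, Dynkin's formula and stationarity give
$$\Big|\mathbb E\big[\varphi(X_0)(f(X_t)-f(X_0))\big]+\int_0^t\mathbb E\big[\varphi(X_0)\mathcal D^\alpha f(X_u)\big]du\Big|\le t\int|J_{\pi_n}\cdot\nabla f|\,dy .$$
Let $n\to\infty$ using Theorem 2, and then let $k\to\infty$ using (S11). The quantities $m_j(t)=\mathbb E[\varphi(X_0^\pi);X_t^\pi=x_j]$ satisfy
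$$m_j(t)=m_j(0)+\int_0^t\sum_im_i(u)q_{ij}\,du .$$
Since $\varphi$ is arbitrary, the transition matrix of $X^\pi$ is $e^{tq}$. ∎

## S5. Proof of Theorem 4

*Part 1.* Let $\mu$ be finitely supported, and put $\mu_\sigma=\mu*\mathcal N(0,\sigma^2I)$. By reversibility, the stationary Langevin diffusion of $\mu_\sigma$ satisfies
$$\mathbb E|f(X_t)-f(X_0)|^2\le2t\int|\nabla f|^2d\mu_\sigma .$$
Choose $f\in C_b^\infty$ that is constant near each atom and takes distinct values at distinct atoms. The integral tends to 0 with $\sigma$. So $X_t-X_0\to0$ in probability, uniformly for bounded $t$. Now let $\mu\to\pi$ and take a diagonal sequence.

*Part 2.* By approximation, an exponent that is valid under H1 is valid for all targets. Let $1/\ell$ and $R$ be positive integers, and let $\pi_{\ell,R}$ be uniform on $\ell\mathbb Z\cap[0,R)$. Then $d(\pi_{\ell,R},\pi_{\ell/2,R})\le\ell$.

Fix $\ell$, and consider a gap between atoms at distance $\varrho$ from the ends. On this gap, the derivative of $RJ$ is bounded below by a positive constant. At its midpoint, $RJ=O(\varrho^{1-\alpha})$ by symmetry. So the zero of $J$, which separates the two basins, is within $O(\varrho^{1-\alpha})$ of the midpoint.

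Let $[z]$ be the integer nearest to $z$. As $R\to\infty$, the jump rates (9) converge in total variation to those of the random walk with jumps $\ell[z/\ell]\neq0$ at rate $\nu(z)dz$. The convergence is uniform over atoms at distance at least $\sqrt R$ from the ends. Hence
$$\mathbb E\cos(X_1-X_0)\to e^{-\Psi(\ell)},\qquad\Psi(\ell)=\int\big(1-\cos(\ell[z/\ell])\big)\nu(z)dz .$$
We have $\int(1-\cos z)\nu(z)dz=1$ and $|[z]^2-z^2|\le C\min(z^2,|z|)$. Scaling, dominated convergence and integration by parts give
$$\lim_{\ell\to0}\frac{\Psi(\ell)-1}{\ell^{2-\alpha}}=\int_0^\infty([z]^2-z^2)\nu(z)dz=2\kappa\sum_{k\ge1}\Big((k-\tfrac12)^{1-\alpha}-\int_{k-1}^kz^{1-\alpha}dz\Big).$$
Every summand is negative, by strict convexity. Thus $|e^{-\Psi(\ell)}-e^{-\Psi(\ell/2)}|\ge c\,\ell^{2-\alpha}$ for small $\ell$. Since $\cos(X_1-X_0)$ is a sum of two products of test functions, (8) forces $\theta\le2-\alpha$.

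*Part 3.* Consider
$$\pi_{\varepsilon,\sigma}=\tfrac12\mathcal N(0,\sigma^2I)+\tfrac12\mathcal N(m,\sigma^2I),\qquad m=(1,\varepsilon,0,\dots,0).$$
The coordinates beyond the second decouple, so we take $D=2$. Let $n_\sigma$ be the scalar Gaussian density, and let $j_\sigma$ be its flux (4). The function $j_\sigma$ is smooth and integrable. As $\sigma\to0$, it tends to $-\kappa\operatorname{sgn}(x)|x|^{-\alpha}$, locally uniformly away from $0$. The flux $J=\pi_{\varepsilon,\sigma}b$ has components
$$J_1=\tfrac12\big(j_\sigma(x_1)n_\sigma(x_2)+j_\sigma(x_1-1)n_\sigma(x_2-\varepsilon)\big),$$
$$J_2=\tfrac12\big(n_\sigma(x_1)j_\sigma(x_2)+n_\sigma(x_1-1)j_\sigma(x_2-\varepsilon)\big).$$
The proof of (S2) applies unchanged to this noise. It gives $\mathbb E\int_0^{t\wedge\zeta}|b(X_u)|du\le t\|J\|_{L^1}<\infty$. So there is no explosion, and the process is stationary.

Let $\varphi(x)$ be $x_1$ clipped to $[0,1]$, and put $R_t=\mathbb E[(1-\varphi(X_0))\varphi(X_t)]$. If $\varepsilon=0$, the first coordinate follows the scalar dynamics. Theorem 3 gives
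$$\lim_{\sigma\to0}R_t=\tfrac14(1-e^{-2qt}),\qquad q=2^\alpha\kappa. \tag{S12}$$

Now fix $\varepsilon>0$ and $\eta\in(0,\frac12)$. Let $f_1,f_2,\chi$ be smooth and nondecreasing from 0 to 1. Choose their derivatives compactly supported in $(1-\eta,1)$, $(0,\eta)$ and $(0,\varepsilon)$, respectively. Set
$$f(x)=(1-\chi(x_2))f_1(x_1)+\chi(x_2)f_2(x_1).$$
Then $f=0$ near the line $x_1=0$, and $f=1$ near the line $x_1=1$. Let $\mathcal L$ be the generator of the present SDE. By Dynkin's formula and $\int\mathcal Lf\,d\pi_{\varepsilon,\sigma}=0$, as $\sigma\to0$ we have
$$R_t=\mathbb E\big[(1-f(X_0))(f(X_t)-f(X_0))\big]+o(1)\le\frac t2\int|\mathcal Lf|\,d\pi_{\varepsilon,\sigma}+o(1).$$
We bound the last integral in three parts.

- The jump part of $\mathcal Lf$ is bounded and continuous. Its contribution tends to $\frac12|\mathcal D^\alpha f_1(0)|+\frac12|\mathcal D^\alpha f_2(1)|\le\kappa(1-\eta)^{-\alpha}$.
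- The limit superior of $\int|J_1\partial_1f|$ is at most $\frac\kappa2\int_0^1\big(x^{-\alpha}f_1'+(1-x)^{-\alpha}f_2'\big)dx\le\kappa(1-\eta)^{-\alpha}$.
- The function $\partial_2f$ has compact support in $(0,1)\times(0,\varepsilon)$, and $J_2\to0$ uniformly on that support.

Letting $\eta\to0$, we obtain $\limsup_{\sigma\to0}R_t\le\kappa t$ for every $\varepsilon>0$.

The right side of (S12) is $2^{\alpha-1}\kappa t+O(t^2)$, which exceeds $\kappa t$ for small $t$. Fix such a $t$. Take $\varepsilon_n\downarrow0$, and take $\sigma_n\to0$ so fast that $R_t\le\kappa t+1/n$ for $\pi_{\varepsilon_n,\sigma_n}$. The sequences $\pi_{0,\sigma_n}$ and $\pi_{\varepsilon_n,\sigma_n}$ have the same weak limit, while their values of $R_t$ stay apart. ∎
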